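# Exact Rates for Open-Set Learning without the Realization Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

A closed-set classifier is tested on the classes it was trained on. In *open-set learning* (OSL), it must also reject classes that it has never seen. Fang et al. (2021) bounded the error of OSL by a term close to $O_p(1/\sqrt n)$, plus the auxiliary mass of the region where the density ratio is small but positive. They asked what happens without their realization assumption. We answer with matching upper and lower bounds. Suppose that the density ratio is $s$-Hölder on $[0,1]^D$ with margin exponent $\kappa$, and that the hypothesis space has Natarajan dimension $d$. For uniform estimation of the open-set risk, and for proper learning, the minimax rate is

$$\sqrt{\frac dn}+n^{-\frac{\kappa s}{s+D}}\Big[\log\Big(e+\frac{n^{(D-\kappa s)/(s+D)}}{d}\Big)\Big]^{-\frac{\kappa(s+2D)}{s+D}} .$$

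For unrestricted learners it is $\sqrt{d/n}+(\log n/n)^{(1+\kappa)s/(s+D)}$. Thus the order $1/\sqrt n$ is impossible for proper learners whenever $D\ge2$, and for all learners exactly when $D\ge s(1+2\kappa)$. Two hypotheses suffice for both impossibility results.

## 1 Introduction

An open-set classifier has two tasks: to label samples from known classes, and to reject all other samples (Scheirer et al., 2013). Its error on the first task can be measured on the training data. Its error on the second is incurred where there are no training data.

Fang et al. (2021) addressed this difficulty with the *ideal auxiliary domain* (IAD). Let $r$ be the density ratio between the known classes and an auxiliary distribution $U$. The IAD spreads the unknown classes over $\{r=0\}$ according to $U$. Their Theorem 3 estimates the IAD risk of all hypotheses at once. For a small threshold $\tau$, its error has the form

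$$\tau^{-1}O_p\big(n^{-1/2+\varepsilon}\big)+O\big(U(0<r\le2\tau)\big).\tag{1}$$

Their Theorems 5 and 6 give similar bounds on the estimation error under a *realization assumption for unknown classes*. Their second open problem asks what happens without that assumption.

The two terms of (1) pull $\tau$ in opposite directions, so the bound does not determine a learning rate. We find the rate, and the smallest usable $\tau$. Our lower bounds hold in a favourable setting: $U$ is known, auxiliary samples are unlimited, and the test distribution is the IAD itself.

We make four contributions.

- We determine the minimax rate of uniform risk estimation and of proper learning, for all $1\le d\le n$. The dimension $d$ enters the open-set term only through a logarithm.
- We determine the minimax rate of unrestricted learning. Its open-set term is polynomially smaller, but it is still subject to the curse of dimensionality.
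- We locate the critical threshold for bounds of the form (1).
- For comparison, we show that the realization assumption alone gives the rate $\sqrt{d/n}$. The additional terms above are therefore the exact cost of dropping it.

## 2 Related Works

**Open-Set Learning Theory.** Liu et al. (2018) gave PAC guarantees that use unlabeled test data. Fang et al. (2024) and Garov and Chaudhuri (2025) studied when out-of-distribution detection is learnable. Lee et al. (2026) learn any VC class from positive samples and a reference distribution, and show that improper learning is necessary. Their target belongs to the class, whereas ours need not. Our Theorem 1 applies the closure algorithm of Natarajan (1987) and Helmbold et al. (1990).

**Support Estimation.** The closest model is that of Patschkowski and Rohde (2016). Under smoothness and margin conditions, they proved the lower bound $n^{-\kappa s/(s+D)}$ for recovering a support in symmetric difference. They attained it up to logarithms for $s\le2$. Under shape constraints, the volume of a support is known to be easier to estimate than the support itself (Gayraud, 1997). Open-set risk estimation lies between these tasks, since it asks for the volume of the support inside every acceptance region. We know of no earlier minimax rate for this problem or for the associated learning problems.

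**Nonsmooth Functionals.** We use polynomial approximation and moment matching, following Lepski et al. (1999), Cai and Low (2011), and the support-size estimator of Wu and Yang (2019). Screening followed by polynomial U-statistics is taken from the entropy estimator of Han et al. (2020). The scale $\tau_n(\log n)$ below appears in their entropy lower bound over Hölder balls; their upper bound has the larger scale $(n\log n)^{-s/(s+D)}$. Our truncation by total resolution is related to sparse grids (Smolyak, 1963) and to the truncated U-statistics of Robins et al. (2008).

## 3 Theoretical Analysis of OSL

This section sets up the problem and states the results. The proofs are in Appendices A–E.

### 3.1 Problem Setting and Concepts

Let $\mathcal X=[0,1]^D$, and let $U$ be uniform on $\mathcal X$. A uniform $U$ is the default choice of Fang et al. (2021). The known labels form a finite set $\mathcal Y_{\rm k}\supseteq\{1,2\}$, and $\perp$ is the unknown label. A hypothesis is a measurable map $h:\mathcal X\to\mathcal Y_{\rm k}\cup\{\perp\}$, and it *accepts* the set $\{h\ne\perp\}$. We use the zero-one loss. Hypothesis spaces are countable, to avoid questions of measurability.

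The training set $S$ consists of $n$ independent samples from a distribution $P$ on $\mathcal X\times\mathcal Y_{\rm k}$. We write $r=dP_X/dU$.

**Definition 1 (IAD Risk; Fang et al., 2021).** Fix $\beta>0$. Put

$$R_{\rm k}(h)=P(h(X)\ne Y),\qquad \Phi(h)=U(h\ne\perp,\ r=0),\qquad \gamma=\frac1{1+\beta U(r=0)}.$$

When the unknown classes occupy exactly the region $\{r=0\}$, the IAD risk is

$$R(h)=\gamma\big(R_{\rm k}(h)+\beta\Phi(h)\big).$$

**Assumption S (Smoothness).** Let $s>0$ and $\ell=\lceil s\rceil-1$. The function $r$ is $\ell$ times continuously differentiable, and its derivatives of order $\ell$ are $(s-\ell)$-Hölder with constant $B$.

**Assumption M (Margin).** For all $t>0$, $U(0<r\le t)\le Bt^\kappa$.

Assumption M quantifies the second term of (1). We take $0<\kappa\le1/s$, which is the range in which compactly supported densities can satisfy both conditions (Patschkowski and Rohde, 2016). Let $\mathcal P$ be the set of distributions satisfying both assumptions.

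**Remark 1.** Fang et al. (2021) instead take $r$ in a Gaussian RKHS. Such a function extends to a real-analytic function on $\mathbb R^D$ (Steinwart et al., 2006), so its zero set is Lebesgue-null. If $U$ has a density, as in their Assumption 2, then $U(r=0)=0$ and the IAD has no open space. We use finite smoothness for this reason. The singular $U$ permitted by their Remark 3 is not treated here.

**Definition 2 (Minimax Errors).** With $\mathcal H$ ranging over spaces of Natarajan dimension at most $d$, let

$$\mathcal G(n,d)=\sup_{\mathcal H}\inf_{\widehat R}\sup_{P\in\mathcal P}\mathbb E\sup_{h\in\mathcal H}|\widehat R(h)-R(h)|,$$

$$\mathcal E(n,d)=\sup_{\mathcal H}\inf_{\widehat h}\sup_{P\in\mathcal P}\Big(\mathbb ER(\widehat h)-\inf_{h\in\mathcal H}R(h)\Big).$$

Define $\mathcal E_{\rm prop}(n,d)$ in the same way, with the restriction $\widehat h\in\mathcal H$. Procedures may be randomized, and they know $U$, $\mathcal H$ and all parameters.

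Throughout, $1\le d\le n$, $B\ge B_0(D,s,\kappa)$, and $n$ exceeds a sufficiently large constant. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $D,s,\kappa,B,\beta$ and $|\mathcal Y_{\rm k}|$.

### 3.2 Learning under Realization

Let $h^Z$ equal $\perp$ on $Z$ and $h$ elsewhere. Call $Z$ a *mask* of $\mathcal H$ if it is the rejection region of some member of $\mathcal H$, and $h^Z\in\mathcal H$ for every $h\in\mathcal H$.

Let $P_u$ be the distribution of the unknown classes. The realization assumption, together with the absolute continuity condition under which Fang et al. (2021) use it, gives

$$P_X(Z^*)=0\quad\text{and}\quad P_u(Z^*)=1\quad\text{for some mask }Z^*.\tag{2}$$

Write $R^\alpha(h)=(1-\alpha)R_{\rm k}(h)+\alpha P_u(h\ne\perp)$.

**Theorem 1.** *For every $\mathcal H$ of Natarajan dimension at most $d$, there is a possibly improper learner, using no auxiliary samples, such that*

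$$\mathbb ER^\alpha(\widehat h)\le\inf_{h\in\mathcal H}R^\alpha(h)+C\sqrt{d/n}$$

*for all $\alpha\in[0,1]$ and all $P,P_u$ satisfying (2). For fixed $\alpha<1$, this order is optimal in the worst case over $\mathcal H$.*

No smoothness or margin condition is used. From now on, we do not assume realization.

### 3.3 Empirical Estimation for IAD Risk

For $L\ge1$, define

$$\tau_n(L)=n^{-\frac s{s+D}}L^{-\frac{s+2D}{s+D}},\qquad \Psi_L=\int_{\{r>0\}}\min\Big\{1,\Big(\frac{\tau_n(L)}r\Big)^q\Big\}\,dU,$$

where $q=\lfloor1/s\rfloor+1$. The quantity $\Psi_L$ is a softened version of $U(0<r\le\tau_n(L))$.

**Theorem 2 (Uniform Bound).** *Under Assumption S, for every integer $1\le L\le n/4$, the estimator of Section 4 satisfies*

$$\mathbb E\sup_{h\in\mathcal H}|\widehat R(h)-R(h)|\le C\sqrt{\frac dn}+C\Psi_L+e^{CL}\min\big\{\Psi_L,\ d\,n^{-\frac D{s+D}}\big\}.$$

The next result identifies how small the threshold in (1) can be.

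**Theorem 3 (Critical Threshold).** *For a positive sequence $t_n$, consider the guarantee*

$$\mathbb E\sup_{h\in\mathcal H}|\widehat R(h)-R(h)|\le C_0\,U(0<r\le2t_n)+o(1),$$

*uniformly over all $P$ satisfying Assumption S.*

1. *If $t_n/\tau_n(\log n)\to\infty$, it is attainable, with a suitable $C_0$, for every fixed $\mathcal H$ of finite Natarajan dimension.*
2. *If $t_n/\tau_n(\log n)\to0$, it is unattainable with any $C_0$, for a fixed space of two hypotheses.*

### 3.4 Main Theoretical Results

Put

$$d_n=n^{\frac{D-\kappa s}{s+D}},\qquad \Lambda=\log(e+d_n/d).$$

**Theorem 4 (Risk Estimation and Proper Learning).**

$$\mathcal G(n,d)\asymp\mathcal E_{\rm prop}(n,d)\asymp\sqrt{d/n}+\tau_n(\Lambda)^\kappa .$$

*The lower bounds hold even if the procedure is told $U(r=0)$.*

The last sentence matters because the parameters in Fang et al. (2021) are defined through $U(r=0)$. Since $\kappa s\le1$, the rate is polynomially slower than $1/\sqrt n$ whenever $D\ge2$.

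When $d\ge d_n$, the open-set term has the order of the support-recovery lower bound, $n^{-\kappa s/(s+D)}$. When $d=o(d_n)$, it is of smaller order. Hence bounding the $L^1$ error of the weights, as in the proof of (1), cannot give the optimal open-set term.

A bound stated with $O_p$ may have constants that depend on the distribution. This freedom does not give a faster rate of risk estimation.

**Theorem 5 (One Fixed Distribution).** *Let $\kappa<1/s$. There is a hypothesis $h$ such that, for every sequence of estimators $\widehat R_n$, some single $P\in\mathcal P$ satisfies*

$$\limsup_{n\to\infty}\ \mathbb P\Big(|\widehat R_n-R(h)|\ge c\,\tau_n(\log n)^\kappa\Big)\ge\frac18 .$$

An improper learner need not compare risks, because it can reject every region in doubt. The last theorem shows that this strategy is optimal.

**Theorem 6 (Unrestricted Learning).**

$$\mathcal E(n,d)\asymp\sqrt{\frac dn}+\Big(\frac{\log n}n\Big)^{\frac{(1+\kappa)s}{s+D}} .$$

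*In particular, for fixed $d$, we have $\mathcal E(n,d)=O(1/\sqrt n)$ if and only if $D<s(1+2\kappa)$.*

## 4 A Rate-Optimal OSL Algorithm

As in the algorithm of Fang et al. (2021), we minimize the training error plus a weighted error on auxiliary samples. Our weights can be large and can be negative. They are designed to be accurate after averaging.

The input includes an integer $1\le L\le n/4$. The constants $\Theta,\Gamma\ge1$ and the integer $J_0$ depend on $D,s,B$, and are fixed in Appendix C.

**Step 1 (Split the Samples).** Draw independent $n_1,n_2\sim\mathrm{Poisson}(n/4)$. If $n_1+n_2>n$, retain no cubes, set $W=0$, and go to Step 5. Otherwise, let $S'$ contain the first $n_1$ inputs of $S$, and $S''$ the next $n_2$.

**Step 2 (Screen the Feature Space).** Set

$$\delta=\big\lfloor(n/(4L))^{1/(s+D)}\big\rfloor^{-1},\qquad A=\delta^s,\qquad M=n\delta^{s+D}/4 .$$

Then $L\le M\le2^{s+D}L$. Partition $\mathcal X$ into cubes $I$ of side $\delta$. *Retain* $I$ if it contains at most $\Theta M$ points of $S'$.

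**Step 3 (Separate the Scales).** Let $\Pi_j$ be the orthogonal projection onto piecewise polynomials of degree at most $\ell$ on the grid of side $2^{-j}\delta$. Put $\Pi_{-1}=0$, and let $g_j(x,y)$ be the kernel of $\Pi_j-\Pi_{j-1}$.

**Step 4 (Construct the Weights).** With $\mathrm T_L$ the Chebyshev polynomial of degree $L$, define

$$\phi(t)=\Big(\frac{1-\mathrm T_L(1-2t)}{2L^2t}\Big)^q=1+\sum_{i=1}^{qL}c_it^i .$$

Let $J=J_0L$ and

$$V(x)=1+\sum_{i=1}^{qL}c_i\Big(\frac4{n\Gamma A}\Big)^i\sum_{\substack{j_1,\dots,j_i\ge0\\ j_1+\dots+j_i\le J}}\ \sum_{\substack{y_1,\dots,y_i\in S''\\ \text{distinct}}}\ \prod_{l=1}^ig_{j_l}(x,y_l).\tag{3}$$

Set $W=V$ on retained cubes, and $W=0$ elsewhere.

**Step 5 (Minimize the Estimated Risk).** Draw a set $T$ of $m\ge n$ independent samples from $U$. Let $\widehat\Phi(E)$ be $m^{-1}\sum_{x\in T\cap E}W(x)$, clipped to $[0,1]$. With $\widehat R_S$ the training error, put

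$$\widehat R(h)=\frac{\widehat R_S(h)+\beta\,\widehat\Phi(\{h\ne\perp\})}{1+\beta\,\widehat\Phi(\mathcal X)} .$$

Return a member of $\mathcal H$ that minimizes $\widehat R$ to within $1/n$.

The restriction $j_1+\dots+j_i\le J$ in (3) lets a few factors use very fine scales. It makes the smoothing bias exponentially small in $L$, while increasing the variance by only $e^{O(L)}$.

## 5 Discussion

**Relation with Closed-Set Learning.** Take $s=\kappa=1$, fix $d$, and let $D\ge2$. The optimal estimation errors are as follows.

| Setting | Rate |
|---|---|
| Closed-set learning, or OSL under realization | $n^{-1/2}$ |
| OSL, unrestricted learners | $n^{-1/2}+(\log n/n)^{2/(D+1)}$ |
| OSL, proper learners | $n^{-1/(D+1)}(\log n)^{-(2D+1)/(D+1)}$ |

**Relation with PU Learning.** A positive-unlabeled learner receives samples from the test marginal, so it can measure the mass accepted by each hypothesis. Samples from $U$ do not serve this purpose. The IAD marginal is a discontinuous function of $r$, and Theorem 4 gives the cost of reconstructing it.

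**Remaining Problems.** Our algorithms use the smoothness parameters, and we do not study adaptation. The lower bounds for learning are minimax; only the bound for risk estimation is also proved for one fixed distribution. General auxiliary distributions and surrogate losses are not covered.

## 6 Conclusion and Future Work

Under realization, OSL has the closed-set rate. Without realization, there is an additional term, which we have determined up to constants for risk estimation, proper learning and unrestricted learning. Our weights were designed for their rate and have not been tested experimentally. A natural next step is to test whether low-degree versions improve model selection in practice.

# Appendix

- Appendix A collects the tools.
- Appendix B proves Theorem 1.
- Appendix C proves Theorem 2.
- Appendix D proves Theorems 3, 4 and 5.
- Appendix E proves Theorem 6.

## Appendix A: Notations and Tools

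A set is *Natarajan-shattered* by $\mathcal H$ if one can assign two distinct labels to each of its points so that $\mathcal H$ realizes every choice between them. The Natarajan dimension is the largest size of such a set.

If this dimension is at most $d$, the error sets $\{(x,y):h(x)\ne y\}$ have VC dimension $O(d\log(|\mathcal Y_{\rm k}|+1))$ (Ben-David et al., 1995). Taking $y=\perp$ gives the same bound for acceptance regions. We write $\|\zeta\|$ for the total variation norm of a measure, and $\iota_t$ for the unit mass at $t$.

**Lemma 1.** *Let $\mathcal A$ be a countable family of VC dimension at most $d'$, where $d'\ge1$. Let $\zeta_i$ be finitely many independent random signed measures. Then*

$$\mathbb E\sup_{E\in\mathcal A}\Big|\sum_i\big(\zeta_i(E)-\mathbb E\zeta_i(E)\big)\Big|\le C\Big(d'\sum_i\mathbb E\|\zeta_i\|^2\Big)^{1/2}.$$

*Proof.* Symmetrize and condition on the $\zeta_i$. The measure $\mu=\sum_i\|\zeta_i\|\,|\zeta_i|$ has mass $\sum_i\|\zeta_i\|^2$, and

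$$\sum_i\big(\zeta_i(E)-\zeta_i(E')\big)^2\le\mu(E\triangle E').$$

By Haussler (1995), $\mathcal A$ has a cover of radius $\varepsilon\|\mu\|$ in the pseudometric $\mu(E\triangle E')$, of size at most $e(d'+1)(2e/\varepsilon)^{d'}$. Dudley's entropy integral, started from the empty set, bounds the Rademacher average by $C\sqrt{d'\|\mu\|}$. Now apply Jensen's inequality. ∎

**Lemma 2.** *There is $C_1\ge1$ with the following properties. Let $r$ satisfy Assumption S, let $I$ be a cube of side $a$, and let $\bar r_I$ be the average of $r$ on $I$.*

1. *$\sup_Ir\le C_1(\bar r_I+a^s)$.*
2. *If $U(I\cap\{r=0\})>0$, then $\sup_Ir\le C_1a^s$.*

*Proof.* A Taylor polynomial $p$ of degree $\ell$, taken at any point of $I$, satisfies $\sup_I|r-p|\le Ca^s$. By equivalence of norms on polynomials, $\sup_I|p|$ is at most a constant times the average of $|p|$ on $I$. Since $r\ge0$, the first claim follows.

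If $g$ is continuously differentiable, the set $\{g=0,\nabla g\ne0\}$ is null, by the implicit function theorem. Apply this repeatedly to $r$ and its derivatives. All derivatives of order at most $\ell$ then vanish at almost every point of $\{r=0\}$. At such a point of $I$, the Taylor polynomial is zero. This proves the second claim. ∎

**Lemma 3.** *Let $L\ge1$ be an integer and $t_0=1/(32L^2)$. There are nonnegative measures $\nu_0,\nu_1$ on $[t_0,1]$, with $\|\nu_0\|+\|\nu_1\|=1$ and $\|\nu_0\|\le1/16$, such that for all $0<\lambda\le L/(4e)$,*

$$\sum_{j\ge1}\Big|\int e^{-\lambda t}\frac{(\lambda t)^j}{j!}\,d(\nu_1-\nu_0)(t)\Big|\le2^{-L}.$$

*Proof.* Let $p$ be a polynomial of degree at most $L$ with $p(0)=0$. Markov's polynomial inequality gives $\sup_{[0,1]}|p'|\le2L^2\sup_{[0,1]}|p|$. Hence $|p|\le\frac1{16}\sup_{[0,1]}|p|$ on $[0,t_0]$. The supremum is therefore attained on $[t_0,1]$, and

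$$|p(t_0)|\le\tfrac1{16}\sup_{[t_0,1]}|p|.$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ on $[t_0,1]$ with $\|\mu\|\le1/16$ and $p(t_0)=\int p\,d\mu$ for all such $p$. Set

$$\nu_0=\frac{\mu_+}{1+\|\mu\|},\qquad \nu_1=\frac{\iota_{t_0}+\mu_-}{1+\|\mu\|}.$$

Their moments of orders $1,\dots,L$ agree, and their other moments differ by at most $1$. Expanding $e^{-\lambda t}$ bounds the sum in the lemma by

$$\sum_{i>L}\frac{(2\lambda)^i}{i!}\le\sum_{i>L}\Big(\frac{2e\lambda}i\Big)^i\le2^{-L}.\qquad∎$$

**Bumps.** Fix a nondecreasing function $\chi:\mathbb R\to[0,1]$, smooth on $(0,\infty)$, with $\chi(u)=u_+^s$ for $u\le1/4$ and $\chi(u)=1$ for $u\ge1/2$. It is $s$-Hölder, and $\chi(u)\ge(u/4)^s$ on $[0,1]$. The function $b(x)=\chi(1-|2x-\mathbf 1|^2)$ is supported in the unit cube and satisfies

$$U(0<b\le t)\le C\min\{1,t^{1/s}\}\le Ct^\kappa .\tag{4}$$

Let $b_I$ be $b$ translated and dilated to a cube $I$. If $I$ has side $a$, the Hölder constant of $a^sb_I$ does not depend on $a$. A sum of such functions on disjoint cubes has at most twice that constant.

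For $j=0,1,2$, put $\mathcal X_j=[j/4,(j+1)/4)\times[0,1/4)^{D-1}$. Let $r_*$ be the density proportional to $b_{\mathcal X_2}$. Suppose that $f\ge0$ vanishes outside $\mathcal X_0\cup\mathcal X_1$ and that $\int f\le1$. Let $P_f$ have constant label $1$ and density

$$r=\frac{r_*+f}{1+\int f}.$$

Call $f$ *admissible* if its Hölder constant and $\sup_{t>0}t^{-\kappa}U(0<f\le t)$ are bounded by constants depending only on $D,s,\kappa$. We take $B_0$ large enough that $P_f\in\mathcal P$ for the admissible functions constructed below.

**Poisson Sampling.** A Poisson process of intensity $2n(r_*+f)$ has at least $n$ points, except with probability at most $(2/e)^n$. A random ordered selection of $n$ of them is a sample from $P_f$. Any procedure can therefore be simulated from this process, with an exponentially small change in its error. We use this Poisson model for the lower bounds in Appendices D and E.

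## Appendix B: Proof of Theorem 1

**Step 1.** Call an entry of a finite sequence *isolated* if some mask contains that entry and no other. We claim that at most $d+1$ entries are isolated.

Suppose that $x_0,\dots,x_{d+1}$ are isolated by masks $Z_0,\dots,Z_{d+1}$. Take $h\in\mathcal H$ with rejection region $Z_0$. It gives known labels to $x_1,\dots,x_{d+1}$. Applying the masks $Z_i$ successively changes any chosen subset of these labels to $\perp$, leaves the others unchanged, and stays in $\mathcal H$. This shatters $d+1$ points, a contradiction.

**Step 2.** Let $\widehat Z$ be the union of all masks that contain no training input. Almost surely $Z^*\subseteq\widehat Z$. By Step 1 and the exchangeability of $n+1$ inputs,

$$\mathbb EP_X(\widehat Z)\le\frac{d+1}{n+1}.$$

Let $h_S$ minimize $\widehat R_S$ over $\mathcal H$. By Lemma 1,

$$\mathbb ER_{\rm k}(h_S)\le\inf_{\mathcal H}R_{\rm k}+C\sqrt{d/n}.\tag{5}$$

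The output $\widehat h=h_S^{\widehat Z}$ has no error on the unknown classes, and $R_{\rm k}(\widehat h)\le R_{\rm k}(h_S)+P_X(\widehat Z)$. The upper bound follows.

**Step 3.** The lower bound is the classical one (Devroye and Lugosi, 1995). Take $r=r_*$, and divide $\{r_*>0\}$ into $d$ cells of equal probability. Let $\mathcal H$ contain all hypotheses that are constantly $1$ or $2$ on each cell and reject everything else. With $P_u$ uniform on $\{r_*=0\}$, the realization assumption holds.

Give label $1$ probability $\frac12\pm\theta$ on each cell, with independent fair signs and $\theta=\frac18\sqrt{d/n}$. Two sample laws that differ in one sign have Kullback–Leibler divergence at most

$$\frac nd\cdot\frac{8\theta^2}{1-2\theta}\le\frac16 .$$

Their total variation distance is thus at most $1/3$. At each input, any learner misses the likelier label with probability at least $1/3$, and a miss costs at least $2\theta$. Its expected excess in $R_{\rm k}$ is at least $2\theta/3$, while every member of $\mathcal H$ has zero error on the unknown classes. ∎

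These distributions belong to $\mathcal P$ and share the same value of $U(r=0)$. Since $\gamma\ge1/(1+\beta)$, we have also shown that

$$\mathcal E_{\rm prop}(n,d)\ge\mathcal E(n,d)\ge c\sqrt{d/n}.\tag{6}$$

## Appendix C: Proof of Theorem 2

Extend $S$ to an infinite sequence, and form $S',S''$ without the restriction $n_1+n_2\le n$. This changes the bounded estimator $\widehat R$ with probability at most $e^{-n/6}$. We may therefore treat $S'$ and $S''$ as independent Poisson processes of intensity $nr/4$.

Substituting $t=\sin^2\vartheta$ gives $\phi(t)=\big(\sin(L\vartheta)/(L\sin\vartheta)\big)^{2q}$. The coefficients of $\mathrm T_L(1-2t)$ alternate in sign, and their absolute sum is $\mathrm T_L(3)\le6^L$. Consequently,

$$0\le\phi(t)\le\min\{1,(L^2t)^{-q}\}\ \text{ on }[0,1],\qquad 1+\sum_i|c_i|\le6^{qL}.\tag{7}$$

For a cube $I$ of side $\delta$, let $p_I$ be its probability of being retained. Define

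$$u_I=1+\frac{\bar r_I}A,\qquad \theta_I=\frac{U(I\cap\{r>0\})}{U(I)},\qquad \omega_I=e^{-u_I/8}\,\theta_I\,U(I).$$

The count of either process in $I$ has mean $\lambda_I=M(u_I-1)$. Call $I$ *exposed* if $\theta_I<1$.

Lemma 2 gives $r\le C_1Au_I$ on $I$. Since $A/L^2\asymp\tau_n(L)$,

$$\sum_I\omega_I\le\int_{\{r>0\}}e^{-r/(8C_1A)}\,dU\le CL^{2q}\Psi_L.\tag{8}$$

**Step 1 (Screening).** Put $\Theta=e^2C_1$. If $I$ is exposed, Lemma 2 gives $u_I\le1+C_1$ and $\lambda_I\le C_1M\theta_I$. The Poisson tail bound then yields

$$1-p_I\le\Big(\frac{e\lambda_I}{\Theta M}\Big)^{\Theta M}\le e^{-L}\theta_I.\tag{9}$$

For any cube, Markov's inequality applied to $2^{-|S'\cap I|}$ gives $p_I\le2^{\Theta M}e^{-\lambda_I/2}$. Hence

$$p_I\le e^{-Lu_I/4}\qquad\text{if }u_I\ge4\Theta+2.\tag{10}$$

It follows that, for each fixed $a>0$ and all $I$,

$$p_Iu_I^{aL}\le e^{C_aL}e^{-u_I/8}.\tag{11}$$

**Step 2 (Truncation).** We claim that, for sufficiently large $J_0$,

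$$p_I\int_I\Big|\mathbb EV-\phi\Big(\frac r{\Gamma A}\Big)\Big|\,dU\le e^{-L}\omega_I.\tag{12}$$

Put $a_j=(\Pi_j-\Pi_{j-1})r$. The kernel of $\Pi_j$ is bounded by $C2^{jD}\delta^{-D}$, and it vanishes unless both arguments lie in the same cube of level $j$. Thus the projections are uniformly bounded on $L^1$ and $L^\infty$ of each such cube. They reproduce Taylor polynomials, so $\|r-\Pi_jr\|_\infty\le CA2^{-js}$. Therefore $r=\sum_ja_j$, and

$$\sup_I|a_j|\le CAu_I2^{-js},\qquad \int_I|a_j|\,dU\le CAu_I2^{-js}\theta_IU(I).\tag{13}$$

The second bound needs an argument. For $j=0$, it follows from $\int_I|a_0|\le C\int_Ir$. For $j\ge1$, consider a subcube $I'$ of level $j-1$. If $r>0$ almost everywhere on $I'$, integrate the first bound. Otherwise, the second part of Lemma 2 gives

$$\int_{I'}|a_j|\le C\int_{I'}r\le CA2^{-js}\,U(I'\cap\{r>0\}).$$

Summing over $I'$ proves (13).

Let $\Delta(x)=A^{-1}\sum_j2^{js/2}|a_j(x)|$. By (13), $\Delta\le Cu_I$ on $I$, and $\int_I\Delta\le Cu_I\theta_IU(I)$. The function

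$$F_x(z)=\phi\Big(\frac1{\Gamma A}\sum_{j\ge0}a_j(x)z^j\Big)$$

is analytic for $|z|<2^s$, and $F_x(1)=\phi(r(x)/(\Gamma A))$.

By the factorial moment formula for Poisson processes, the innermost sum of (3) has expectation $(n/4)^i\prod_la_{j_l}(x)$. Hence $\mathbb EV(x)$ is exactly the sum of the Taylor coefficients of $F_x$ of orders $0,\dots,J$.

On the circle $|z|=2^{s/2}$, (7) gives $|F_x(z)-1|\le(Cu_I)^{qL}\Delta(x)$. By Cauchy's estimates,

$$|\mathbb EV(x)-F_x(1)|\le C\,2^{-Js/2}(Cu_I)^{qL}\Delta(x).$$

Integrate and apply (11). The left side of (12) is at most $2^{-Js/2}e^{CL}\omega_I$, where $C$ does not depend on $J$ or $\Gamma$. A large $J_0$ proves the claim.

**Step 3 (Bias).** We claim that

$$\int\big|\mathbb EW-\mathbf 1_{\{r=0\}}\big|\,dU\le C\Psi_L.\tag{14}$$

Choose $\Gamma\ge C_1(4\Theta+2)$ so that $q\log(6u)\le u/8-1$ for all $u\ge\Gamma/C_1$. On $I$ we have $\mathbb EW=p_I\mathbb EV$. In view of (12), it remains to compare $p_I\phi(r/(\Gamma A))$ with $\mathbf 1_{\{r=0\}}$. There are three regions.

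- On $I\cap\{r=0\}$, the difference is $1-p_I$. By (9), its integral is at most $Ce^{-L}\omega_I$.
- Where $0<r\le\Gamma A$, (7) bounds the difference by $C\min\{1,(\tau_n(L)/r)^q\}$.
- Where $r>\Gamma A$, we have $u_I\ge\Gamma/C_1$ and $r/(\Gamma A)\le u_I$. By (7) and (10), the difference is at most $e^{-Lu_I/4}(6u_I)^{qL}\le e^{-L}e^{-u_I/8}$.

The total is at most $C\Psi_L+Ce^{-L}\sum_I\omega_I$. Now (8) gives (14).

**Step 4 (Second Moments).** Let $N_I=|S''\cap I|$, and fix $x\in I$. The $i$-th term of (3) has at most $2^{J+i}$ choices of levels. Each product of kernels is at most $C^i2^{JD}\delta^{-iD}$ in absolute value, and it vanishes unless all $y_l$ lie in $I$. Thus

$$|V(x)-1|\le V_I^*:=e^{CL}(1+N_I/M)^{qL}\,\mathbf 1\{N_I\ge1\}.$$

For a Poisson variable $N$ of mean $\lambda$, we have $\mathbb E[Ng(N)]=\lambda\mathbb Eg(N+1)$. By induction, $\mathbb EN^j\le(\lambda+j)^j$. Using these facts and $\mathbf 1\{N_I\ge1\}\le N_I$, we obtain

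$$\mathbb E(V_I^*)^2\le e^{CL}\lambda_Iu_I^{2qL}.$$

If $I$ is exposed, set $e_I=1$ and $Z_I=V_I^*+\mathbf 1\{I\text{ is not retained}\}$. Otherwise, set $e_I=0$ and $Z_I=(1+V_I^*)\mathbf 1\{I\text{ is retained}\}$. In both cases, $|W-e_I|\le Z_I$ on $I$, and $Z_I\in\{0\}\cup[1,\infty)$.

Moreover, $U(I)\,\mathbb EZ_I^2\le e^{CL}\omega_I$. For exposed cubes, this follows from $\lambda_I\le C_1M\theta_I$ and (9). For the others, it follows from $\theta_I=1$ and (11). By (8),

$$\sum_IU(I)\,\mathbb EZ_I\le\sum_IU(I)\,\mathbb EZ_I^2\le e^{CL}\Psi_L.\tag{15}$$

**Step 5 (Uniformity).** Let $\mathcal A$ consist of $\mathcal X$ and the acceptance regions of $\mathcal H$. Put

$$\mathcal D=\mathbb E\sup_{E\in\mathcal A}\Big|\int_E(W-\mathbb EW)\,dU\Big|.$$

First, (15) gives $\mathcal D\le2\sum_IU(I)\mathbb EZ_I\le e^{CL}\Psi_L$.

Second, the measures $(W-e_I)\mathbf 1_I\,dU$ are independent, with norms at most $\delta^DZ_I$. By Lemma 1, (15) and the arithmetic–geometric mean inequality,

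$$\mathcal D\le e^{CL}\sqrt{d\,\delta^D\Psi_L}\le\Psi_L+e^{C'L}d\,n^{-D/(s+D)}.$$

Next, (15) gives $\mathbb E\int W^2\le2+e^{CL}\Psi_L$. Apply Lemma 1 to $T$, conditionally on $W$. Replacing integrals by averages over $T$ costs at most

$$C\sqrt{d/n}+e^{CL}\sqrt{\Psi_Ld/n}.$$

The last term is bounded both by $\Psi_L+e^{2CL}d/n$ and by $e^{2CL}\Psi_L+d/n$. It is therefore covered by the bound in the theorem.

Together with (14), these estimates control $\mathbb E\sup_{E\in\mathcal A}|\widehat\Phi(E)-U(E\cap\{r=0\})|$, since clipping cannot increase the error. Lemma 1 also gives $\mathbb E\sup_h|\widehat R_S(h)-R_{\rm k}(h)|\le C\sqrt{d/n}$. Finally, the map $(x,y,z)\mapsto(x+\beta y)/(1+\beta z)$ is Lipschitz on $[0,1]^3$. This completes the proof. ∎

## Appendix D: Proofs of Theorems 3, 4 and 5

An approximate minimizer of $\widehat R$ has excess risk at most $2\sup_h|\widehat R(h)-R(h)|$, up to an arbitrarily small tolerance. Hence

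$$\mathcal E_{\rm prop}(n,d)\le2\,\mathcal G(n,d).\tag{16}$$

### D.1 A Construction with Paired Cubes

**The hypothesis space.** Let $G_d$ be the largest power of $2^D$ not exceeding $d$. Partition $\mathcal X_0$ into $G_d$ congruent cubes, and pair each with its translate in $\mathcal X_1$. The space $\mathcal H_d$ consists of all hypotheses that assign label $1$ to $\mathcal X_2$ and to exactly one cube of each pair, and reject everything else. Its Natarajan dimension is $G_d\le d$. In particular, $\mathcal H_1$ has two members.

**The distributions.** Given an integer $1\le L\le C\log n$, take $t_0,\nu_0,\nu_1$ from Lemma 3. In this appendix, $\delta$ is the largest power of $1/2$ with $2n\delta^{s+D}\le L/(4e)$. Put $A=\delta^s$ and $v=\delta^DU(b>0)$. Then $t_0A\asymp\tau_n(L)$.

Let $G\le d$ be a power of $2^D$, and let $k\ge1$ be an integer with

$$kG\delta^D\le4^{-D},\qquad k2^{-L}\le1/8.\tag{17}$$

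Partition $\mathcal X_0$ into $G$ congruent cubes, called *blocks*. Choose $k$ dyadic cubes of side $\delta$ in each block. Denote the chosen cubes by $I_i^0$, and their translates in $\mathcal X_1$ by $I_i^1$.

Give each block $g$ an independent fair bit $\sigma_g$. For each pair $i$ in block $g$, independently draw a side $\xi_i\in\{0,1\}$ and a height $t_i$, with

$$\mathbb P(\xi_i=\sigma_g,\ t_i\in\cdot\mid\sigma)=\nu_1,\qquad \mathbb P(\xi_i\ne\sigma_g,\ t_i\in\cdot\mid\sigma)=\nu_0 .$$

Set $f=A\sum_it_i\,b_{I_i^{\xi_i}}$. Its Hölder constant is bounded. By (4),

$$U(0<f\le t)\le C\,kG\delta^D\min\big\{1,(t/(t_0A))^{1/s}\big\}.\tag{18}$$

Each pair contains exactly one bump. Therefore $U(r=0)$ and $\gamma$ are the same for all realizations.

**Lemma 4.** *In the Poisson model, the laws of the data given $\sigma_g=0$ and given $\sigma_g=1$ have total variation distance at most $1/8$. Every learner with values in $\mathcal H_d$ has average excess risk at least $c\,kG\delta^D$.*

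*Proof.* **Step 1.** Given the two counts in a pair, the locations of the points carry no further information. Put $\lambda=2nA\delta^D\int b\le L/(4e)$. The counts $(0,0)$ have probability $\int e^{-\lambda t}d(\nu_0+\nu_1)$ under either value of $\sigma_g$.

For $j\ge1$, changing $\sigma_g$ exchanges the probabilities of $(j,0)$ and $(0,j)$. These are the integrals of $e^{-\lambda t}(\lambda t)^j/j!$ against $\nu_0$ and $\nu_1$. By Lemma 3, one pair contributes at most $2^{-L}$ to the total variation distance. The first claim follows from (17).

**Step 2.** For $h\in\mathcal H_d$, let $a_i(h)$ be the accepted fraction of $\{b_{I_i^1}>0\}$. The accepted fraction of $\{b_{I_i^0}>0\}$ is then $1-a_i(h)$. All members of $\mathcal H_d$ accept the same total volume, so

$$\Phi(h)=\text{const}+v\sum_i|a_i(h)-\xi_i|.$$

By Step 1, $\mathbb E|a_i(\widehat h)-\sigma_g|\ge7/16$. Since $\mathbb P(\xi_i\ne\sigma_g)\le1/16$, we get $\mathbb E|a_i(\widehat h)-\xi_i|\ge6/16$.

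Let $h_\sigma\in\mathcal H_d$ accept side $\sigma_g$ of every block $g$. It satisfies $\mathbb E|a_i(h_\sigma)-\xi_i|\le1/16$ and $R_{\rm k}(h_\sigma)\le\int f\le kGvA$. Hence

$$\mathbb E\big[R(\widehat h)-R(h_\sigma)\big]\ge\gamma\,kGv\,(5\beta/16-A).$$

Since $A\to0$, the second claim follows. ∎

### D.2 Proof of Theorem 3

**Step 1.** Use Theorem 2 with $L=\lfloor c\log n\rfloor$, where $c$ is small enough that $e^{CL}n^{-D/(s+D)}\to0$. We have

$$\Psi_L\le U(0<r\le2t_n)+\big(\tau_n(L)/(2t_n)\big)^q .$$

This proves the first assertion.

**Step 2.** Use Lemma 4 with $d=G=1$, $L=\lceil\log_2(8n)\rceil$ and $k=(4\delta)^{-D}$. Then $k\le n$, so (17) holds. Every proper learner has average excess risk bounded below by a positive constant. By the argument for (16), so does the uniform error of every risk estimator.

However, (4) and (18) show that every realization satisfies

$$U(0<r\le2t_n)\le C\big(t_n/\tau_n(\log n)\big)^{1/s}\to0 .$$

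This proves the second assertion. ∎

### D.3 Proof of Theorem 4

**Step 1 (Upper Bound).** Since $q>\kappa$, Assumption M gives

$$\Psi_L\le\int_0^1U\big(0<r\le\tau_n(L)y^{-1/q}\big)\,dy\le C\tau_n(L)^\kappa .$$

Also, $d\,n^{-D/(s+D)}=(d/d_n)\,\tau_n(1)^\kappa$. Let $C_*\ge1$ be the constant in the exponent of Theorem 2.

If $\Lambda<2C_*$, take $L=1$ and use the first entry of the minimum in that theorem. Otherwise, take $L=\lfloor\Lambda/(2C_*)\rfloor$ and use the second entry. In this case $d_n/d\ge e^\Lambda/2$, so

$$e^{C_*L}\,d/d_n\le2e^{-\Lambda/2}\le C\Lambda^{-\kappa(s+2D)/(s+D)}.$$

In both cases $L\asymp\Lambda$, and $\mathcal G(n,d)\lesssim\sqrt{d/n}+\tau_n(\Lambda)^\kappa$.

**Step 2 (Parameters for the Lower Bound).** In Appendix D.1, take

$$L=\lceil C_2\Lambda\rceil,\qquad K=\big\lceil(t_0A)^\kappa\delta^{-D}\big\rceil .$$

Let $G$ be the largest power of $2^D$ not exceeding $\min\{d,K\}$, and let $k=\lfloor K/G\rfloor$. Then $K/2\le kG\le K$.

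We have $K\le1+\delta^{\kappa s-D}\le Cd_n$, with $C$ independent of $C_2$. Therefore

$$k\le2^D\max\{1,K/d\}\le Ce^\Lambda .$$

A sufficiently large $C_2=C_2(D,s,\kappa)$ gives $k2^{-L}\le1/8$.

Since $d_n\ge1$ and $L\lesssim\log(e+d_n)$, we also have $(t_0A)^\kappa\delta^{-D}\gtrsim d_nL^{-2\kappa-1}\gtrsim1$. Rounding up in the definition of $K$ thus costs only a constant factor, and

$$kG\delta^D\asymp(t_0A)^\kappa\asymp\tau_n(\Lambda)^\kappa .\tag{19}$$

This tends to zero uniformly in $d$, so (17) holds.

**Step 3 (Conclusion).** By (18), (19) and $\kappa\le1/s$, every realization of $f$ is admissible. Lemma 4 gives $\mathcal E_{\rm prop}(n,d)\gtrsim\tau_n(\Lambda)^\kappa$. Combine this with (6), (16) and Step 1. In both lower-bound constructions $U(r=0)$ is nonrandom, so revealing it does not help. ∎

### D.4 Proof of Theorem 5

**Step 1.** Let $h\in\mathcal H_1$ be the hypothesis that accepts $\mathcal X_1$. Fix disjoint dyadic cubes $E_1,E_2,\dots$ in $\mathcal X_0$, and a rapidly increasing sequence $n_j$. For each $j$, independently construct $f_j$ as in Appendix D.1, with

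$$n=n_j,\qquad G=1,\qquad L=\lceil\log_2(8n_j)\rceil,\qquad k=\big\lceil(t_0A)^\kappa\delta^{-D}\big\rceil .$$

Let $\varrho_j$ be the value of $t_0A$ at stage $j$. Then $k\le n_j$ and $k\delta^D\asymp\varrho_j^\kappa\asymp\tau_{n_j}(\log n_j)^\kappa$. Choose $n_j$ so large that the pairs fit inside $E_j$ and its translate, and place them there. We also require $\varrho_{j+1}\le\varrho_j/2$.

The function $f=\sum_jf_j$ has bounded Hölder constant. By (18),

$$U(0<f\le t)\le C\sum_j\varrho_j^\kappa\min\big\{1,(t/\varrho_j)^{1/s}\big\}\le Ct^\kappa .$$

The last inequality splits the sum at $\varrho_j=t$ and bounds each part by a geometric series, using $0<\kappa<1/s$. Thus $f$ is admissible, and $\gamma$ is again nonrandom.

**Step 2.** Fix $j$, and condition on all other stages. Let $\sigma$ be the bit of stage $j$, and let $\bar\xi$ be the average of its $\xi_i$. Adding $f_j$ decreases $\Phi(h)$ by $kv\bar\xi$, and it changes $R_{\rm k}(h)$ by at most $\int f_j\le kvA$. Hence, for a number $R_0$ determined by the other stages,

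$$\Big|\frac{R_0-R(h)}{\gamma\beta kv}-\bar\xi\Big|\le\frac A\beta<\frac18 .$$

By Markov's inequality, $|\bar\xi-\sigma|\le1/4$ with probability at least $3/4$. On that event, an estimate of $R(h)$ with error below $\gamma\beta kv/8$ determines $\sigma$ by rounding.

By Lemma 4, every test for $\sigma$ errs with probability at least $7/16-(2/e)^{n_j}$. Therefore, on average over $f$,

$$\mathbb P\big(|\widehat R_{n_j}-R(h)|\ge\gamma\beta kv/8\big)\ge\tfrac3{16}-(2/e)^{n_j}\ge\tfrac18 .$$

By the reverse Fatou lemma, there is one realization of $f$ for which the limit superior of these probabilities is at least $1/8$. ∎

## Appendix E: Proof of Theorem 6

### E.1 Upper Bound

Run Steps 1 and 2 of Section 4 with $L=\lceil\log n\rceil$. Reject all retained cubes, and predict elsewhere with the empirical risk minimizer $h_S$. We use the notation and the coupling of Appendix C.

By (9), $\mathbb E\Phi(\widehat h)\le e^{-L}\le1/n$. By (10), $p_I\le Ce^{-u_I/4}$ for all $I$. The expected known-class mass of the retained cubes is therefore

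$$\sum_Ip_I\int_Ir\le CA\sum_I\omega_I\le CA\int_{\{r>0\}}e^{-r/(8C_1A)}\,dU\le CA^{1+\kappa}.$$

The last inequality uses Assumption M. Since $A\asymp(\log n/n)^{s/(s+D)}$, the upper bound follows from (5).

### E.2 Lower Bound

If $\kappa s=D$, then $D=\kappa s=1$. The second term of the theorem is then $\log n/n$, and (6) suffices. Assume from now on that $\kappa s<D$.

We construct a low plateau with dents at random locations. Under one prior, no dent reaches zero. Under the other, many do, and the learner cannot tell the priors apart.

**Step 1 (Construction).** Let $c_1>0$ be a small constant, chosen below. Set

$$M=c_1\log n,\qquad \delta=\Big(\frac M{2n}\Big)^{1/(s+D)},\qquad A=\delta^s,\qquad \rho=A^{\kappa/D},\qquad \epsilon=(\log n)^{-2}.$$

Write $O(x,a)$ for the open ball with center $x$ and radius $a$. Let $x_0$ be the center of $\mathcal X_0$, and define

$$f_0(x)=A\,\chi\big((\rho-|x-x_0|)/\delta\big).$$

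Let $\mathcal H=\{h_-,h_+\}$. The hypothesis $h_-$ accepts exactly $\{r_*>0\}$, and $h_+$ accepts exactly $\{r_*>0\}\cup O(x_0,\rho)$. Both use label $1$.

The ratio $\rho/\delta$ grows polynomially in $n$. Choose $K\asymp(\rho/\delta)^D$ disjoint balls $O(x_i,2\delta)$ inside $\{f_0=A\}$, so that $K\delta^D\asymp A^\kappa$. Draw each $z_i$ independently and uniformly from $O(x_i,\delta)$, and put

$$w_i(x)=1-\chi\big(|x-z_i|^2/\delta^2-\epsilon^2\big).$$

This function equals $1$ on the *core* $O_i=O(z_i,\epsilon\delta)$, and it vanishes outside $O(z_i,\delta)$.

Apply Lemma 3 with $L=\lceil2\log_2n\rceil$, and put $\eta=\epsilon t_0^\kappa$. Define the probability measures

$$\mu_1=\frac{\nu_1}{\|\nu_1\|},\qquad \mu_0=\frac{\nu_0+(\|\nu_1\|-\|\nu_0\|)\,\iota_0}{\|\nu_1\|}.$$

Note that $\mu_0(\{0\})\ge14/15$. Under prior $\sigma\in\{0,1\}$, draw the $t_i$ from $(1-\eta)\iota_1+\eta\mu_\sigma$, independently of each other and of the $z_i$. Set

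$$f=f_0-A\sum_{i=1}^K(1-t_i)w_i .$$

Write $\mathbb E_\sigma$ for expectation over this prior and the data.

**Step 2 (Admissibility).** We claim that $f$ is admissible whenever at most $2\eta K$ of the $t_i$ differ from $1$.

After dilation by $1/\delta$, the functions $f_0/A$ and $1-w_i$ are, wherever they vary, compositions of $\chi$ with functions whose derivatives are uniformly bounded. The $w_i$ have disjoint supports. Hence the Hölder constant of $f$ is bounded.

For the margin condition, the plateau satisfies

$$U(0<f_0\le t)\le C\rho^D\min\{1,(t/A)^{1/s}\}\le Ct^\kappa .$$

Now consider the contribution of a dent to $U(0<f\le t)$.

- If $t_i\ge t_0$, then $f\ge t_0A$ on $O(z_i,\delta)$. The contribution is at most $C\delta^D(t/(t_0A))^\kappa$.
- If $t_i=0$, put $y=(x-z_i)/\delta$. Within the dent, $0<f\le t$ implies $0<|y|^2-\epsilon^2\le4(t/A)^{1/s}$. This is a shell of width at most $2(t/A)^{1/s}/\epsilon$, intersected with the unit ball. The contribution is at most $C\delta^D(t/A)^\kappa/\epsilon$.

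Each dent thus contributes at most $C\delta^D(t/A)^\kappa/\eta$. Summing over at most $2\eta K$ dents proves the claim.

By the Chernoff bound, the condition of the claim fails with probability at most $e^{-\eta K/3}$. This is smaller than every power of $1/n$, and excess risk is at most $1$. It therefore suffices to find a prior under which the average excess risk is at least $cA^{1+\kappa}$.

Fix any learner. Let $a_i$ be the fraction of the core $O_i$ that it accepts, and put

$$\bar a=\frac1K\sum_i\mathbb E_1[a_i\mid t_i=1].$$

**Step 3 (The Case $\bar a\le1/2$).** Under prior $1$, the function $f$ is positive throughout $O(x_0,\rho)$, so $R(h_+)=0$.

Given $t_i=1$, we have $r\ge A/2$ on $O(x_i,2\delta)$, and $\widehat h$ is independent of $z_i$. Averaging over $z_i$ and applying Fubini's theorem gives

$$\mathbb E_1\big[U\big(\{\widehat h=\perp\}\cap O(x_i,2\delta)\big)\,\big|\,t_i=1\big]\ge c\,\delta^D\,\mathbb E_1[1-a_i\mid t_i=1].$$

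The event $t_i=1$ has probability at least $1/2$. Summing over $i$, we obtain

$$\mathbb E_1R(\widehat h)\gtrsim AK\delta^D\asymp A^{1+\kappa}.$$

**Step 4 (The Case $\bar a>1/2$: Changing the Prior).** Condition on $t_i=1$ and on all the centers $z_l$. The data are a superposition of independent Poisson processes. One has intensity $2n(r_*+f_0-A\sum_{l\ne i}w_l)\ge0$, which does not depend on the prior. The others have intensities $2nAt_lw_l$, for $l\ne i$.

For small $c_1$, we have $2nA\int w_l\le CM\le L/(4e)$. By Lemma 3, the conditional laws of the data under the two priors have total variation distance at most $K2^{1-L}\le1/8$. Hence

$$\frac1K\sum_i\mathbb E_0[a_i\mid t_i=1]\ge\frac38 .\tag{20}$$

**Step 5 (Changing One Dent).** Fix all the centers and all $t_l$ with $l\ne i$. Let $\mathbb P^1$ and $\mathbb P^0$ be the laws of the data when $t_i=1$ and $t_i=0$. Their likelihood ratio satisfies

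$$\frac{d\mathbb P^0}{d\mathbb P^1}=e^{2nA\int w_i}\prod_x(1-w_i(x))\ge\prod_x(1-w_i(x)),$$

where the products run over the observed points.

Under $\mathbb P^1$, the core contains a point with probability at most $CM\epsilon^D\le1/16$. For the points outside the core,

$$\mathbb E^1\sum_{x\notin O_i}-\log(1-w_i(x))=M\int_{\epsilon<|y|\le1}-\log\chi(|y|^2-\epsilon^2)\,dy\le C_3M .$$

Here $C_3$ depends only on $D$ and $s$, because $\chi(|y|^2-\epsilon^2)\ge4^{-s}(|y|-\epsilon)^{2s}$ and a logarithmic singularity is integrable.

By Markov's inequality, the likelihood ratio is at least $e^{-16C_3M}$ on an event of $\mathbb P^1$-probability at least $7/8$. Thus

$$\mathbb E^0a_i\ge e^{-16C_3M}\big(\mathbb E^1a_i-\tfrac18\big).$$

Average over the fixed variables under prior $0$, and use (20). This gives

$$\frac1K\sum_i\mathbb E_0[a_i\mid t_i=0]\ge\frac14\,n^{-16C_3c_1}.$$

When $t_i=0$, the core lies in $\{r=0\}$. Under prior $0$, this event has probability at least $\eta/2$. Therefore

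$$\mathbb E_0R(\widehat h)\gtrsim\mathbb E_0\Phi(\widehat h)\gtrsim K\eta(\epsilon\delta)^Dn^{-16C_3c_1}\asymp A^\kappa\,\eta\epsilon^D\,n^{-16C_3c_1}.$$

Choose $c_1$ so that also $16C_3c_1\le s/(2(s+D))$. The factor $\eta\epsilon^D$ has the order of a fixed negative power of $\log n$. Hence the right side, divided by $A^{1+\kappa}$, tends to infinity. On the other hand,

$$R(h_-)\le\int f_0\le CA^{1+\kappa}.$$

The average excess risk under prior $0$ is thus at least $A^{1+\kappa}$ for large $n$.

In either case, $\mathcal E(n,d)\gtrsim A^{1+\kappa}\asymp(\log n/n)^{(1+\kappa)s/(s+D)}$. Together with (6), this proves the rate. Its second term is $O(n^{-1/2})$ exactly when $(1+\kappa)s/(s+D)>1/2$, that is, when $D<s(1+2\kappa)$. ∎
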